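# Global Convergence of Equivariant Algorithms for the Strong-Uncorrelating Transform with Circularity Coefficients Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong-uncorrelating transform whitens a complex random vector and diagonalizes its pseudo-covariance. Douglas, Eriksson and Koivunen gave two equivariant algorithms for this transform, with a local stability analysis for distinct positive circularity coefficients. This paper proves global convergence when all coefficients are less than one; they may be repeated or zero. With fixed covariance matrices and a small constant step size, the first algorithm converges geometrically to a row-scaled transform from almost every initial matrix within a given output power. The admissible step size does not depend on the gaps between the coefficients or on the conditioning of the mixture. If a coefficient equals one, this conclusion fails for every step size, but scaling one term of the update restores it. For i.i.d. data with a density and finite eighth moments, and with Robbins–Monro step sizes, the second algorithm attains the scaled transform almost surely from every nonsingular start, provided that its iterates stay bounded. A reset rule guarantees boundedness.

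## 1 Introduction

Complex signals in communications and biomedical imaging carry second-order information in both their covariance and their pseudo-covariance. Consider the $m$-dimensional model $\mathbf x(k)=\mathbf A\mathbf s(k)$, with $\mathbf A$ nonsingular and

$$\mathbf R=E\{\mathbf x\mathbf x^H\}=\mathbf A\mathbf A^H,\qquad \mathbf P=E\{\mathbf x\mathbf x^T\}=\mathbf A\boldsymbol\Lambda\mathbf A^T. \tag{1}$$

The entries $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$ of the diagonal matrix $\boldsymbol\Lambda$ are the *circularity coefficients*. Every positive definite covariance and its pseudo-covariance can be written in this form. A *strong-uncorrelating transform* is a matrix $\underline{\mathbf W}$ with $\underline{\mathbf W}\mathbf R\underline{\mathbf W}^H=\mathbf I$ and $\underline{\mathbf W}\mathbf P\underline{\mathbf W}^T=\boldsymbol\Lambda$. It separates the sources when the coefficients are distinct [1].

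The transform can be computed from a Takagi factorization [1,2], and simultaneous and approximate variants appear in [3,4]. Douglas, Eriksson and Koivunen [5], building on [6], proposed two adaptive algorithms that are equivariant in the sense of [7]. Theorem 3 of [5] states that, for distinct positive coefficients, a row-scaled transform is the only locally stable stationary point. The argument linearizes a differential equation. It leaves open whether trajectories can cycle, diverge or lose rank, and convergence for repeated or zero coefficients is reported there only as an observation. We know of no later convergence proof for these algorithms. Global results exist for other decorrelating networks, such as the principal subspace network in [8], but they concern different dynamics.

This paper gives a global analysis of both algorithms for $\lambda_1<1$, and shows that this restriction is necessary for the fixed-step recursion. The main tool is a Lyapunov function that pairs each row of the combined system matrix with the corresponding vector of the dual basis. Treating rows successively is familiar from Sanger's algorithm [9]. Here, however, every row is driven by all the others, and the dual basis is what exposes a triangular structure. Unstable points are excluded by the center-stable manifold theorem [10], as in [11], and by a theorem of Raimond and Tarrès [12] in the stochastic case.

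## 2 Global Convergence of the Adaptive Algorithm

Let $\mathrm{tri}[\cdot]$ set the strictly upper triangular part of a matrix to zero. For fixed $\mathbf R$ and $\mathbf P$, which may be exact or estimated from a block of data, the first algorithm of [5] is

$$\mathbf W(k+1)=\mathbf W(k)+\mu\big(\mathbf I-\mathbf W(k)\mathbf R\mathbf W^H(k)-\mathrm{tri}[\mathbf W(k)\mathbf P\mathbf W^T(k)]\big)\mathbf W(k). \tag{2}$$

Its differential form is

$$d\mathbf W/dt=\big(\mathbf I-\mathbf W\mathbf R\mathbf W^H-\mathrm{tri}[\mathbf W\mathbf P\mathbf W^T]\big)\mathbf W. \tag{3}$$

The desired solutions form the set

$$\mathcal W=\{\mathbf W:\ \mathbf W\mathbf R\mathbf W^H=(\mathbf I+\boldsymbol\Lambda)^{-1},\ \ \mathbf W\mathbf P\mathbf W^T=(\mathbf I+\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda\}.$$

For distinct positive coefficients, $\mathcal W$ consists of $2^m$ matrices that differ in the signs of their rows. Otherwise it is a compact manifold of positive dimension.

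Define the rate $\gamma$ as the smallest nonzero modulus among the numbers $2$ and $2\lambda_j/(1+\lambda_j)$ and the roots of

$$z^2+\frac{2+\lambda_j}{1+\lambda_j}\,z+\frac{\lambda_i\pm\lambda_j}{(1+\lambda_i)(1+\lambda_j)}=0,\qquad i<j. \tag{4}$$

The first theorem settles the local behavior for all coefficients. The second is the main result. All proofs are in the Appendix.

**Theorem 1.** *Let $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$.*

*(a) The nonsingular stationary points of (2) and (3) are the matrices with*

$$\mathbf W\mathbf R\mathbf W^H=(\mathbf I+\mathbf T)^{-1},\qquad \mathbf W\mathbf P\mathbf W^T=(\mathbf I+\mathbf T)^{-1}\mathbf T, \tag{5}$$

*where $\mathbf T=\mathrm{diag}(t_j)$ is real, $t_j>-1$, and the $|t_j|$ are a permutation of the $\lambda_j$.*

*(b) At every stationary point outside $\mathcal W$, singular or not, the linearization of (3) has a positive eigenvalue.*

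*(c) Each trajectory that starts sufficiently near $\mathcal W$ stays near $\mathcal W$ and converges to a point of it. The error is $O(e^{-\gamma t})$ for (3), and $O((1-\mu\gamma)^k)$ for (2) with $0<\mu\le1/4$.*

*Remark.* Theorem 1 contains Theorem 3 of [5], with uniqueness understood up to row signs. For $m\ge2$ it also treats stationary points not listed there, such as $\mathbf W\mathbf A=\mathrm{diag}((1+\lambda_1)^{-1/2},0,\dots,0)$.

*Remark.* If $\boldsymbol\Lambda\ne\mathbf 0$ and $g$ is the least positive number among $\lambda_i\pm\lambda_j$, $i\le j$, then $g/6\le\gamma\le g$. Indeed, the roots of (4) are real, so the smaller modulus lies between $c_0/c_1$ and $2c_0/c_1$, where $c_0$ and $c_1$ are the constant and linear coefficients.

**Theorem 2.** *Suppose $\lambda_1\le\bar\lambda<1$, and let $r>0$. There is a number $\mu_0=\mu_0(m,\bar\lambda,r)>0$ such that the following holds for (2) whenever $0<\mu\le\mu_0$ and $\mathrm{tr}[\mathbf W(0)\mathbf R\mathbf W^H(0)]\le r^2$.*

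*(a) For every nonsingular $\mathbf W(0)$, the matrices $\mathbf W(k)$ and $\mathbf W^{-1}(k)$ are bounded, and $\mathbf W(k)\mathbf R\mathbf W^H(k)$ and $\mathbf W(k)\mathbf P\mathbf W^T(k)$ converge to a pair of the form (5).*

*(b) For Lebesgue-almost every $\mathbf W(0)$, there is $\mathbf W_\infty\in\mathcal W$ such that*

$$\|\mathbf W(k)-\mathbf W_\infty\|=O\big((1-\mu\gamma)^k\big).$$

*Both statements hold for (3), with error $O(e^{-\gamma t})$ and with no bound on the initial matrix.*

*Remark.* Part (a) shows that every nonsingular start diagonalizes both matrices. An exceptional start can only produce the wrong order or wrong signs in $\mathbf T$. The constants in the error bounds may depend on the initial matrix and on $\boldsymbol\Lambda$.

The hypothesis $\lambda_1<1$ says that the real $2m$-dimensional vector $(\mathrm{Re}\,\mathbf x,\mathrm{Im}\,\mathbf x)$ has a nonsingular second-moment matrix. It holds, for example, in the presence of nondegenerate Gaussian sensor noise. It cannot be dropped for (2).

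**Theorem 3.** *Suppose $\lambda_1=1$. For every $\mu>0$, every neighborhood of $\mathbf W=\mathbf 0$ contains a set of positive measure of initial matrices from which (2) is unbounded.*

A single constant removes this obstruction.

**Corollary.** *Fix $0<\beta<1$ and multiply the $\mathrm{tri}$ term in (2) and (3) by $\beta$. For arbitrary circularity coefficients, Theorem 2 then holds with $\mathbf P$ and $\boldsymbol\Lambda$ replaced by $\beta\mathbf P$ and $\beta\boldsymbol\Lambda$, and with $\mu_0=\mu_0(m,\beta,r)$. The matrix $(\mathbf I+\beta\boldsymbol\Lambda)^{1/2}\mathbf W_\infty$ is a strong-uncorrelating transform for $\mathbf R$ and $\mathbf P$.*

This is Theorem 2 applied to the pair $(\mathbf R,\beta\mathbf P)$, whose coefficients are at most $\beta$.

## 3 Almost Sure Convergence of the Tracking Algorithm

The second algorithm of [5] works directly with the outputs $\mathbf y(k)=\mathbf W(k)\mathbf x(k)$:

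$$\mathbf W(k+1)=\mathbf W(k)+\mu(k)\big(\mathbf I-\mathbf y(k)\mathbf y^H(k)-\mathrm{tri}[\mathbf y(k)\mathbf y^T(k)]\big)\mathbf W(k). \tag{6}$$

Here the fluctuations of the data remove the exceptional set of Theorem 2(b).

**Theorem 4.** *Let the $\mathbf x(k)$ be i.i.d., with a density on $\mathbb C^m$ and $E\|\mathbf x\|^8<\infty$. Let the steps $\mu(k)>0$ be deterministic, with $\sum\mu(k)=\infty$ and $\sum\mu^2(k)<\infty$. Fix a nonsingular $\mathbf W(0)$ with $\mathrm{tr}[\mathbf W(0)\mathbf R\mathbf W^H(0)]\le r^2$.*

*(a) Almost surely on the event that $\mathbf W(k)$ is bounded,*

$$\mathbf W(k)\mathbf R\mathbf W^H(k)\to(\mathbf I+\boldsymbol\Lambda)^{-1},\qquad \mathbf W(k)\mathbf P\mathbf W^T(k)\to(\mathbf I+\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda. \tag{7}$$

*(b) This event has probability at least $1-\kappa\sum\mu^2(k)$, where $\kappa$ depends only on $m$, $\lambda_1$, $r$ and $E\|\mathbf s\|^4$.*

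*(c) Suppose $\mathbf W(k)$ is reset to $\mathbf W(0)$ whenever its Frobenius norm exceeds $2^l$, where $l$ is the number of earlier resets. Then, with probability one, there are finitely many resets and (7) holds.*

*Remark.* The density assumption implies $\lambda_1<1$. The components of $\mathbf s(k)$ need not be independent. The rule in (c) is the standard device of expanding truncations [13].

## 4 Examples

The theorems can be applied directly to the two settings simulated in [5].

The first has coefficients $\{1,0.8,0.6,0.4,0.2,0.1\}$. Equation (4) gives $\gamma\approx0.0366$, attained by the first two sources. By Theorem 1, the recursion (2) with exact statistics converges locally at this rate. By Theorem 3, no step size makes it converge from almost every small initial matrix. The Corollary supplies a version that does.

The second has two BPSK sources and one 16-QAM source, with coefficients $\{1,1,0\}$. This case is outside the hypotheses of Theorem 3 of [5]. Without noise, $\mathcal W$ is a copy of $O(2)\times U(1)$, and Theorem 1 gives local convergence with $\gamma=1-1/\sqrt2$. With i.i.d. symbols and nondegenerate white Gaussian sensor noise, Theorem 4 applies to (6) with decreasing steps. The limit is then the scaled transform of the noisy measurements.

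## 5 Conclusions

With small constant steps, the recursion (2) converges from almost every initial matrix of bounded output power exactly when all circularity coefficients are below one. Ties and zeros among the coefficients cause no failure. With decreasing steps and a reset rule, the sample-by-sample algorithm succeeds with probability one under the conditions of Theorem 4.

We have not given a numerical value for $\mu_0$, nor analyzed (2) with running covariance estimates. We also leave open whether the unmodified differential equation (3) converges from almost every start when $\lambda_1=1$.

## Appendix

Boldface is dropped, $\|\cdot\|$ is the Frobenius norm, and $\mathrm i=\sqrt{-1}$. The letter $\kappa$ denotes constants that may change from line to line. Put

$$C=WA,\qquad S=CC^H,\qquad Q=C\Lambda C^T,\qquad M=I-S-\mathrm{tri}[Q].$$

Then (2) and (3) read $C(k+1)=(I+\mu M)C(k)$ and $\dot C=MC$. We identify $\mathcal W$ with $\mathcal WA$ and call $(S,Q)$ the *pair* of $C$. For any function $\varphi$ of $C$, we write $\dot\varphi$ for its derivative in the direction $MC$.

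Let $L$ be the strictly lower triangular part of $\bar Q$. Since $Q$ is symmetric,

$$M^H=I-S-\bar Q+L. \tag{8}$$

### Proof of Theorem 1

*Nonsingular stationary points.* These are the nonsingular solutions of $M=0$. At such a point $\mathrm{tri}[Q]=I-S$ is Hermitian, and hence real and diagonal. Thus $S=\mathrm{diag}(a_j)$ and $Q=\mathrm{diag}(d_j)$, with $a_j=1-d_j>0$. The matrix $U=S^{-1/2}C$ is unitary, and $U\Lambda U^T=\mathrm{diag}(t_j)$ with $t_j=1/a_j-1$. Comparing singular values gives (5). Conversely, (5) implies $M=0$. This proves (a).

*Singular stationary points.* Suppose $MC=0$ with $C$ singular. Since $C^HM^H=0$, the space $\ker C^H$ is invariant under $M^H$. Both $S$ and $\bar Q=\bar C\Lambda C^H$ vanish on this space, so (8) gives $M^H=I+L$ there. As $L$ is nilpotent, there is $v\ne0$ with $v^HM=v^H$.

Choose $w\ne0$ with $Cw=0$. The linearized vector field has the form $X\mapsto MX+(\delta M)C$, and it leaves the functional $X\mapsto\mathrm{Re}(v^HXw)$ unchanged. Hence it has the eigenvalue $1$.

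*Linearization at a nonsingular stationary point.* Perturb $C$ to $(I+\Delta)C$. Then $M=\mathcal L\Delta+O(\|\Delta\|^2)$ and $\dot\Delta=\mathcal L\Delta+O(\|\Delta\|^2)$, where $\mathcal L=\mathcal A\mathcal B$ and

$$\mathcal B\Delta=(\Delta S+S\Delta^H,\ \Delta Q+Q\Delta^T),\qquad \mathcal A(X,Y)=-X-\mathrm{tri}[Y].$$

The operator $\mathcal L$ multiplies $\mathrm{Re}\,\Delta_{jj}$ by $-2$ and $\mathrm{Im}\,\Delta_{jj}$ by $-2d_j$. For $i<j$,

$$(\mathcal L\Delta)_{ij}=-a_j\Delta_{ij}-a_i\bar\Delta_{ji},\qquad (\mathcal L\Delta)_{ji}=-a_j\bar\Delta_{ij}-d_j\Delta_{ij}-\Delta_{ji}.$$

On the real and imaginary parts of $(\Delta_{ij},\Delta_{ji})$ it therefore acts by

$$\begin{bmatrix}-a_j&-a_i\\-1&-1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-a_j&a_i\\2a_j-1&-1\end{bmatrix}. \tag{9}$$

(The second matrix corrects the corresponding block in equation (24) of [5].)

Both matrices have trace $-(1+a_j)$. Their determinants are $a_ia_j(t_i-t_j)$ and $a_ia_j(t_i+t_j)$. Their discriminants are $(1-a_j)^2+4a_i$ and $(1-a_j)^2+4a_i(2a_j-1)$, which are positive because $a_j\ge1/2$. So $\mathcal L$ is diagonalizable over $\mathbb R$. It has no positive eigenvalue exactly when $t_1\ge\dots\ge t_m\ge0$, that is, when $T=\Lambda$. This proves (b).

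*Convergence near $\mathcal W$.* We have $\mathcal W=(I+\Lambda)^{-1/2}\mathcal G$, where $\mathcal G$ is the group of unitary $U$ with $U\Lambda U^T=\Lambda$. Such a $U$ commutes with $\Lambda^2$. Hence $\mathcal G$ is a product of real orthogonal groups, one for each positive value of the coefficients, and a unitary group for the value zero.

The operator $\mathcal L$ is the same at all points of $\mathcal W$, and its nonzero eigenvalues lie in $[-2,-\gamma]$. Its kernel has one dimension for each $\lambda_j=0$, one for each $i<j$ with $\lambda_i=\lambda_j$, and one more for each $i<j$ with $\lambda_i=\lambda_j=0$. The total is $\dim\mathcal G$. The tangent space of $\mathcal W$ at $C_*$ is contained in $(\ker\mathcal L)C_*$, and so equals it.

For $C$ near $\mathcal W$, write $C=(I+\Delta)C_*$ with $C_*$ a nearest point of $\mathcal W$. Then $\Delta C_*$ is normal to $\mathcal W$, so compactness gives $\|\mathcal L\Delta\|\ge\|\Delta\|/\kappa$. Let $Y$ be the projection of $M(C)$ onto the range of $\mathcal L$ along its kernel. It follows that $\|Y\|$, $\|M\|$ and $\mathrm{dist}(C,\mathcal W)$ are comparable near $\mathcal W$.

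One step of (2) changes $M$ to $M+\mu\mathcal LM+O(\mu\|M\|^2)$. In a norm $|\cdot|_*$ for which an eigenbasis of $\mathcal L$ is orthonormal, we obtain

$$|Y(k+1)|_*\le\big(1-\mu\gamma+\kappa\mu|Y(k)|_*\big)\,|Y(k)|_*.$$

If $Y(0)$ is small, the trajectory stays near $\mathcal W$ and $|Y(k)|_*\le(1-\mu\gamma/2)^k|Y(0)|_*$. Thus $\sum\mu|Y(k)|_*<\infty$, and the same inequality yields $|Y(k)|_*=O((1-\mu\gamma)^k)$. Summing the increments $\mu MC$ proves (c) for (2). For (3), argue in the same way from $\frac{d}{dt}|Y|_*\le(-\gamma+\kappa|Y|_*)|Y|_*$. ∎

### Two lemmas

Assume $\lambda_1\le\bar\lambda<1$. For row vectors put $\langle a,b\rangle=ab^H$ and $a\cdot b=\mathrm{Re}\langle a,b\rangle$, and let $|a|$ be the Euclidean norm. Define the real-linear map

$$Ja=a+\bar a\Lambda.$$

It multiplies $\mathrm{Re}\,a_l$ by $1+\lambda_l$ and $\mathrm{Im}\,a_l$ by $1-\lambda_l$. So it is symmetric for the dot product, with spectrum in $[1-\bar\lambda,2]$.

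For nonsingular $C$, let $N=C^{-H}$, and let $c_j$ and $n_j$ be the rows of $C$ and $N$. Then

$$\langle c_i,n_j\rangle=\delta_{ij},\qquad SN=C,\qquad \bar QN=\bar C\Lambda.$$

From $\dot N=-M^HN$ and (8) we get the identity on which the analysis rests:

$$\dot N=-N+C+\bar C\Lambda-LN,\qquad\text{that is,}\qquad \dot n_j=-n_j+Jc_j-\sum_{i<j}\bar Q_{ij}n_i. \tag{10}$$

The first lemma prevents divergence and loss of rank. Given $r$, set

$$u=\max\{r^2,\ 4m/(1-\bar\lambda)\},\quad \theta=\frac1{2u},\quad \Theta=\mathrm{diag}(\theta,\dots,\theta^m),\quad f(C)=\log\|\Theta N\|^2,\quad f_0=\log(64u).$$

**Lemma 1.**

*(i) If $\|C\|^2\ge u/2$, then $\frac{d}{dt}\|C\|^2\le-2\|C\|^2$.*

*(ii) If $\|C\|^2\le u$ and $f\ge f_0$, then $\dot f\le-1/2$.*

*(iii) The first two derivatives of $\Delta\mapsto f((I+\Delta)C)$ are bounded on $\|\Delta\|\le1/2$, uniformly over all nonsingular $C$.*

*Proof.* With $G=C^HC$, we have $\|Q\|^2=\mathrm{tr}(\Lambda\bar G\Lambda G)\le\bar\lambda^2\|G\|^2=\bar\lambda^2\|S\|^2$. Therefore

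$$\tfrac12\tfrac{d}{dt}\|C\|^2=\mathrm{Re}\,\mathrm{tr}(MS)\le\mathrm{tr}\,S-(1-\bar\lambda)\|S\|^2\le\|C\|^2-\frac{1-\bar\lambda}{m}\|C\|^4,$$

which gives (i).

If $\|C\|^2\le u$, then $\|\Theta L\Theta^{-1}\|\le\theta\|Q\|\le1/2$, because $L$ is strictly lower triangular. Also $\|\Theta(C+\bar C\Lambda)\|\le2\sqrt u$. By (10), $\dot f\le-2+1+4\sqrt u\,e^{-f/2}$, which gives (ii).

Finally,

$$f((I+\Delta)C)-f(C)=\log\|\Theta(I+\Delta^H)^{-1}\Theta^{-1}E\|^2,\qquad E=\Theta N/\|\Theta N\|.$$

The right side is smooth in $(\Delta,E)$ on the compact set $\|\Delta\|\le1/2$, $\|E\|=1$. This gives (iii). ∎

The second lemma provides the Lyapunov function.

**Lemma 2.** *Let $\mathcal K$ be a compact set of nonsingular matrices. There are $\epsilon,c>0$, depending only on $\mathcal K$, $m$ and $\bar\lambda$, such that*

$$V=\sum_{j=1}^m\epsilon^jV_j,\qquad V_j=n_j\cdot J^{-1}n_j+\log|c_j|^2,$$

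*satisfies $\dot V\le-c\|M\|^2$ on $\mathcal K$.*

*Proof.* All $O$-terms are uniform on $\mathcal K$, where $S_{jj}=|c_j|^2$ is bounded above and away from zero. Define

$$e_j=Jc_j-n_j,\qquad \rho_j^2=|e_j|^2+\sum_{i\ne j}|S_{ij}|^2.$$

We have $\langle c_i,e_j\rangle=S_{ij}+Q_{ij}-\delta_{ij}$. Hence $M_{ij}=-\langle c_i,e_j\rangle$ for $i\ge j$, while $M_{ij}=-S_{ij}$ for $i<j$. Using also the symmetry of $Q$,

$$\|M\|^2\le\kappa\sum_j\rho_j^2,\qquad |S_{ij}|+|Q_{ij}|=O(\rho_i)\quad(i\ne j). \tag{11}$$

From (10) and $n_j\cdot c_j=1$,

$$\tfrac{d}{dt}\,(n_j\cdot J^{-1}n_j)=2-2\,n_j\cdot J^{-1}n_j-2\sum_{i<j}n_j\cdot J^{-1}(\bar Q_{ij}n_i).$$

From $\dot S_{jj}=2\,\mathrm{Re}\sum_iM_{ji}S_{ij}$ and $c_j\cdot Jc_j=S_{jj}+\mathrm{Re}\,Q_{jj}$,

$$\tfrac{d}{dt}\log S_{jj}=2-2\,c_j\cdot Jc_j-\frac2{S_{jj}}\sum_{i\ne j}|S_{ij}|^2-\frac2{S_{jj}}\sum_{i<j}\mathrm{Re}(Q_{ij}S_{ij}).$$

Add these equations and use $e_j\cdot J^{-1}e_j=c_j\cdot Jc_j-2+n_j\cdot J^{-1}n_j$. The result is

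$$\dot V_j=-2\,e_j\cdot J^{-1}e_j-\frac2{S_{jj}}\sum_{i\ne j}|S_{ij}|^2-2\sum_{i<j}\Big[n_j\cdot J^{-1}(\bar Q_{ij}n_i)+\frac{\mathrm{Re}(Q_{ij}S_{ij})}{S_{jj}}\Big]. \tag{12}$$

We claim that the bracket is $O(\rho_i^2)$. By (11), it suffices to show that

$$n_j\cdot J^{-1}(zn_i)=O(|z|\rho_i)\qquad(z\in\mathbb C,\ i\ne j). \tag{13}$$

The identity $C=SN$ gives $n_i=c_i/S_{ii}+O(\rho_i)$, and hence $Jc_i=c_i/S_{ii}+O(\rho_i)$. Moreover, $J(\mathrm ic_i)=\mathrm i(2c_i-Jc_i)$. So for each of $w=c_i$ and $w=\mathrm ic_i$, the vector $Jw$ is within $O(\rho_i)$ of a real multiple of $w$.

The closest such multiple is $\tau w$, where $\tau=w\cdot Jw/|w|^2\ge1-\bar\lambda$. Thus $J^{-1}w=w/\tau+O(\rho_i)$. Since $n_j\cdot w=0$, we get $n_j\cdot J^{-1}w=O(\rho_i)$. Real linearity and $n_i=c_i/S_{ii}+O(\rho_i)$ now give (13).

Consequently there are $a,b>0$ with

$$\dot V_j\le-a\rho_j^2+b\sum_{i<j}\rho_i^2.$$

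For $\epsilon=\min\{1,a/(2mb)\}$ this gives $\dot V\le-\frac a2\sum_j\epsilon^j\rho_j^2$. The lemma follows from (11). ∎

### Proof of Theorem 2

*Confinement.* Every restriction on $\mu\le1/4$ below depends only on $m$, $\bar\lambda$ and $r$. Note that $\|C(0)\|^2\le r^2\le u$.

On the ball $\|C\|^2\le u$, one step changes $\|C\|^2$ by $\mu\frac{d}{dt}\|C\|^2+O(\mu^2)$. For small $\mu$, Lemma 1(i) shows that $\|C\|^2$ decreases when it is at least $u/2$. Otherwise it cannot jump above $u$. So the ball is invariant. We may also assume that $\mu\|M\|\le1/2$ on the ball, so that the iterates remain nonsingular.

By Lemma 1(iii), one step changes $f$ by $\mu\dot f+O(\mu^2)$, and $\dot f$ is bounded. For small $\mu$, Lemma 1(ii) shows that $f$ drops by at least $\mu/4$ when $f\ge f_0$. It never rises by more than $1$. Every nonsingular trajectory therefore enters, and stays in, the set

$$\mathcal K=\{C:\ \|C\|^2\le u,\ f(C)\le f_0+1\},$$

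which is a compact set of nonsingular matrices. For (3), choose $r\ge\|C(0)\|$. Lemma 1 then gives global existence and the same conclusion.

*Convergence of the pair.* On $\mathcal K$, Lemma 2 and Taylor's formula give

$$V(C+\mu MC)\le V(C)-c\mu\|M\|^2+\kappa\mu^2\|M\|^2.$$

For $\mu\le c/(2\kappa)$ it follows that $\sum_k\|M(C(k))\|^2<\infty$. For (3), $\|M\|^2$ is integrable and uniformly continuous in $t$. In both cases $M\to0$, so every limit point is a nonsingular stationary point.

There are only finitely many pairs of the form (5), and the increments of the trajectory tend to zero. Hence $(S,Q)$ converges to one such pair $X_*$, which proves (a). If $X_*$ has $T=\Lambda$, then $C$ approaches $\mathcal W$, and Theorem 1(c) gives the limit and the rate.

*The other pairs attract a null set.* Suppose $X_*$ has $T\ne\Lambda$. We work with pairs because $C$ itself is not yet known to converge. On the real vector space of all pairs of a Hermitian and a complex symmetric matrix, the flow induces the vector field

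$$F(S,Q)=(MS+SM^H,\ MQ+QM^T),\qquad DF(X_*)=\mathcal B\mathcal A. \tag{14}$$

By the proof of Theorem 1, $\mathcal L\Delta=\nu\Delta$ for some $\nu>0$ and $\Delta\ne0$. Then $\mathcal B\Delta\ne0$ is an eigenvector of $\mathcal B\mathcal A$ with eigenvalue $\nu$.

Let $\Phi$ be the step map of (2), or the time-one map of (3), and let $\Psi$ be the induced map on pairs. Its derivative at $X_*$ is $I+\mu\mathcal B\mathcal A$ or $\exp(\mathcal B\mathcal A)$, respectively. This derivative is invertible for small $\mu$, and it expands $\mathcal B\Delta$.

The center-stable manifold theorem [10, Theorem III.7] states that a fixed point of a smooth local diffeomorphism has a neighborhood $\mathcal U$ and an embedded $C^1$ disc with two properties. The disc is tangent to the generalized eigenspace of the eigenvalues of modulus at most one. It contains every point whose forward orbit stays in $\mathcal U$.

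Apply this to $\Psi$ at $X_*$. The vector $\mathcal B\Delta$ is not tangent to the disc. After shrinking $\mathcal U$, there is thus a $C^1$ function $h$ on $\mathcal U$ that vanishes on the disc and satisfies $dh(X_*)[\mathcal B\Delta]\ne0$. Shrink $\mathcal U$ again. By continuity, the function $C\mapsto h(CC^H,C\Lambda C^T)$ then has a nonzero derivative in the direction $\Delta C$ whenever the pair of $C$ lies in $\mathcal U$. Its zero set $Z$ therefore has measure zero.

Every trajectory whose pair tends to $X_*$ eventually lies in $Z$. Preimages of null sets under $\Phi$ are null. For (3), this holds because $\Phi$ is a diffeomorphism onto its image. For (2), $\Phi$ is a real polynomial map whose Jacobian determinant is nonzero at $C=0$, and hence almost everywhere. So $\bigcup_k\Phi^{-k}(Z)$ is null. There are finitely many $X_*$, and the singular matrices also form a null set. This proves (b). ∎

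### Proof of Theorem 3

*One very fast orbit.* Since $\lambda_1=1$, matrices $C=\mathrm{diag}(x+\mathrm iy,0,\dots,0)$ keep this form under (2), with

$$x_+=x\big(1+\mu+2\mu(y^2-x^2)\big),\qquad y_+=y\,(1+\mu-4\mu x^2).$$

Put $x_*=\sqrt{(1+\mu)/(4\mu)}$, and take $B$ large. On the strip $0\le x\le1/2$, $y\ge B$, we have $y_+\ge y$ and $x_+\ge2\mu B^2x$.

Fix any $y_0>0$. The orbit of $(0,y_0)$ is $(0,(1+\mu)^ky_0)$, and the Jacobian is nonsingular along it. So some iterate of any given neighborhood of $(0,y_0)$ contains a horizontal segment in the strip that starts at $x=0$.

Iterate this segment. Its extent in $x$ at least doubles at each step while it remains in the strip. After finitely many steps, a subarc in the strip joins $x=0$ to $x=1/2$. The next image of this subarc contains a point with $x=x_*$ and $y\ge B$, provided $\mu B^2\ge x_*$. That point is mapped to one with $y=0$ and $x\ge2\mu B^2x_*$.

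On the line $y=0$, we have $|x_+|\ge\mu|x|^3$ whenever $\mu x^2\ge1+\mu$. For $B$ large enough, this condition holds from then on. Thus any open ball about the origin contains a matrix $C_0$ such that

$$\|\Phi^k(C_0)\|\ge\exp(\delta\,3^k)\quad\text{for some }\delta>0\text{ and all large }k, \tag{15}$$

where $\Phi$ is the step map.

*Positive measure.* Suppose almost every point of the ball has a bounded orbit. By polar coordinates about $C_0$, there is a segment $C_0+tE$, $0\le t\le1$, on which almost every point has a bounded orbit. The functions $p_k(t)=\|\Phi^k(C_0+tE)\|^2$ are polynomials of degree at most $2\cdot3^k$. For each $\eta\in(0,1)$, they have a common bound $b$ on a set of measure at least $\eta$.

The Remez inequality [14, Theorem 5.1.1] states that a real polynomial of degree at most $d$, bounded in modulus by $b$ on such a set, is bounded on $[0,1]$ by $b\,T_d(2/\eta-1)$. Here $T_d$ is the Chebyshev polynomial. With $\omega=2/\eta-1$, this gives

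$$p_k(0)\le b\big(\omega+\sqrt{\omega^2-1}\big)^{2\cdot3^k}.$$

For $\eta$ close to $1$, this contradicts (15). ∎

### Proof of Theorem 4

Since $E(\mathrm{Im}\,s_1)^2=(1-\lambda_1)/2$ and $s$ has a density, $\lambda_1<1$. Write $C_k=C(k)$ and $\mu_k=\mu(k)$, and let $\mathcal F_k$ be generated by the data before time $k$. Then

$$C_{k+1}=(I+\mu_k\hat M_k)C_k,\qquad \hat M_k=I-yy^H-\mathrm{tri}[yy^T],\qquad y=C_ks(k).$$

The error $\xi_k=\hat M_k-M(C_k)$ satisfies $E[\xi_k\mid\mathcal F_k]=0$. The determinant of $I+\mu_k\hat M_k$ is a nonzero polynomial in $(\mathrm{Re}\,y,\mathrm{Im}\,y)$. By induction, all $C_k$ are almost surely nonsingular. Also, almost surely,

$$\sum_k\mu_k^2\big(1+\|s(k)\|^8\big)<\infty. \tag{16}$$

*Convergence of the pair.* Work on the event $\sup_k\|C_k\|\le r'$, for an integer $r'$. There $\|\hat M_k\|\le\kappa(1+\|s(k)\|^2)$, so $\mu_k\hat M_k\to0$.

Let $\varphi$ be smooth on the nonsingular matrices. Suppose that $\Delta\mapsto\varphi((I+\Delta)C_k)$ has first and second derivatives bounded on $\|\Delta\|\le1/2$, uniformly in $k$. Then, almost surely,

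$$\varphi(C_{k+1})=\varphi(C_k)+\mu_k\dot\varphi(C_k)+\zeta_k,\qquad\text{where }\sum_k\zeta_k\text{ converges}. \tag{17}$$

Indeed, $\zeta_k$ is the sum of two terms. One is the martingale increment $\mu_k\,d\varphi(C_k)[\xi_kC_k]$, of conditional variance $O(\mu_k^2)$. The other is $O(\mu_k^2\|\hat M_k\|^2)$ for large $k$, and is summable by (16).

First take $\varphi=f$, with $r'$ in place of $r$ in Lemma 1. The increments of $f$ are bounded, its drift is negative above $f_0$, and the partial sums of the $\zeta_k$ are bounded. So $f(C_k)$ is bounded above. The trajectory therefore lies in one of a fixed countable family of compact sets of nonsingular matrices.

Next take $\varphi=V$ for that compact set. Lemma 2 and (17) give

$$\sum_k\mu_k\|M(C_k)\|^2<\infty, \tag{18}$$

and so $\liminf\|M(C_k)\|=0$.

Finally take $\varphi=\|M\|^2$, whose drift is bounded. By (17), each sufficiently late passage of $\varphi$ from below $\delta$ to above $2\delta$ contributes at least $\delta^2/\kappa$ to (18). There are only finitely many such passages, so $M(C_k)\to0$. As in Theorem 2, the pair $X_k$ of $C_k$ converges to a pair $X_*$ of the form (5).

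*Exclusion of $T\ne\Lambda$.* With $F$ as in (14),

$$X_{k+1}=X_k+\mu_kF(X_k)+\mu_k(\varepsilon_k+\eta_k),$$

where, for $X_k=(S,Q)$,

$$\varepsilon_k=(\xi_kS+S\xi_k^H,\ \xi_kQ+Q\xi_k^T),\qquad \eta_k=\mu_k(\hat M_kS\hat M_k^H,\ \hat M_kQ\hat M_k^T).$$

We use the following case of [12, Theorem 2.2.4]. Consider a recursion of this form with $F$ smooth, deterministic square-summable steps, adapted errors, and conditionally square-integrable martingale increments $\varepsilon_k$. Let $X_*$ be a zero of $F$ at which $DF$ has an eigenvalue with positive real part. Let $\varepsilon_k^+$ be the spectral projection of $\varepsilon_k$ for all such eigenvalues. Suppose that, almost surely on $\{X_k\to X_*\}$,

1. $\liminf E[\|\varepsilon_k^+\|^2\mid\mathcal F_k]>0$;
2. $\limsup E[\|\varepsilon_k\|^4\mid\mathcal F_k]<\infty$ and $\sum\|\eta_k\|^2<\infty$;
3. $\sum_{n>k}\mu_n^2\|\varepsilon_n\|^2=o\big((\sum_{n>k}\mu_n^2)^{1/2}\big)$.

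Then $\{X_k\to X_*\}$ has probability zero.

On this event $C_k$ is bounded. Condition 2 follows from the eighth moment and (16). By (16), $\sum\mu_n^2\|\varepsilon_n\|^4<\infty$, so the Cauchy–Schwarz inequality gives condition 3.

For condition 1, choose a real functional $\ell\ne0$ with $\ell\mathcal L=\nu\ell$ and $\nu>0$, supported on one block of $\mathcal L$. Thus $\ell(\Delta)$ is either $\mathrm{Im}\,\Delta_{jj}$, or the real or imaginary part of $\alpha\Delta_{ij}+\alpha'\Delta_{ji}$, with $i<j$ and real $(\alpha,\alpha')\ne0$. Since $(\ell\mathcal A)(\mathcal B\mathcal A)=\nu\,\ell\mathcal A$, we have $|\ell\mathcal A\varepsilon_k|\le\kappa\|\varepsilon_k^+\|$.

If $C_k$ has pair $X_*$, then $\ell\mathcal A\varepsilon_k=\ell\mathcal L\xi_k=\nu\,\ell(\xi_k)$. Up to sign and an additive constant, $\ell(\xi_k)$ is

$$\mathrm{Im}(y_j^2),\qquad\text{or the real or imaginary part of}\quad\alpha\,y_i\bar y_j+2\alpha'y_j\,\mathrm{Re}\,y_i.$$

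Each of these is a nonzero quadratic form in $(\mathrm{Re}\,y,\mathrm{Im}\,y)$. Since $y$ has a density, its variance is positive.

The conditional variance of $\ell\mathcal A\varepsilon_k$ is a continuous function of $C_k$. We have just shown that it is positive on the compact set of matrices with pair $X_*$, and this set contains all limit points of $C_k$. Condition 1 follows. Hence the limit almost surely has $T=\Lambda$, which proves (a).

*Boundedness.* Let $\psi(C)=(\max\{\|C\|-\sqrt u,0\})^2$, with $u$ defined from $r$. This is the squared distance to a ball, so

$$\psi(C+H)\le\psi(C)+d\psi(C)[H]+\|H\|^2.$$

Also $\psi(C_0)=0$, and $\dot\psi\le0$ by Lemma 1(i). If $\tau$ is the first time that $\|C_k\|>2\sqrt u$, it follows that $E\,\psi(C_{k\wedge\tau})\le\kappa\sum\mu_n^2$ for all $k$. Therefore $u\Pr(\tau<\infty)\le\kappa\sum\mu_n^2$, which proves (b).

*Resets.* For large $l$, the threshold $2^l$ exceeds $2\sqrt u\,\|A^{-1}\|$. The $l$-th reset occurs no earlier than time $l-1$. By the preceding estimate, the conditional probability of a further reset is at most $\kappa\sum_{n\ge l-1}\mu_n^2$, which tends to zero. So there are almost surely finitely many resets.

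After the last reset, or throughout if there is none, the trajectory is a bounded run of (6) started from $W(0)$ at some integer time. Applying (a) to each of these countably many starting times proves (c). ∎
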